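# OPTIMAL SIZE OF RECURRENT SPIKING NEURAL NETWORKS FOR SEQUENCE MODELING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recurrent spiking neural networks (RSNNs) can approximate every causal map $y(t)=f_t(x(t),y(t-1))$ with continuous transitions. The known construction has depth linear in the sequence length and comes with no size bound. For Lipschitz transitions we determine the required number of neurons up to a constant factor, jointly in the accuracy and the sequence length. The optimum is attained with parameters of logarithmic precision and depth bounded by an absolute constant. The matching lower bound holds at every depth for this precision. It holds for arbitrary real parameters when the length is fixed, and when the system is contractive and time-invariant.

## 1 INTRODUCTION

Spiking neural networks are studied largely for their promise of cheap computation on streams of data. On neuromorphic hardware, neurons occupy chip area and spikes consume energy. An approximation theory for these networks should therefore say how many of each a task requires.

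Nguyen, Datres, Araya and Kutyniok (2026, Theorem 3.1) proved that RSNNs with discrete-time leaky integrate-and-fire (LIF) neurons approximate all causal maps with continuous transitions. For sequences of length $T$, their network has $T+5$ hidden layers, with a separate block of neurons for each time step. They ask for smaller networks, sparse activity and quantitative bounds. The quantitative results known to us concern static inputs, feedforward spike-train models or ReLU networks; Appendix C discusses them.

The main obstacle is that a recurrent layer performs only one round of threshold operations per input symbol, whereas size-optimal threshold circuits use several rounds. We show that for Lipschitz dynamics this restriction costs only a constant factor. Our contributions are the following.

- We find the exact order of the number of neurons for contractive, nonexpansive and expansive transitions, both time-varying and time-invariant.
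- We attain this order at a depth independent of the length, the accuracy and the dimensions.
- We find the exact order of the peak number of spikes per step and attain it with the same number of neurons, except for contractive time-varying systems on very long horizons.

## 2 PROBLEM SETUP

### 2.1 RSNNs OF BOUNDED SIZE AS HYPOTHESIS SET

We use the model of Nguyen et al. (2026). There are $L$ hidden layers of widths $n_1,\dots,n_L$. With $s^0(t)=x(t)\in\mathbb R^n$ and $s^\ell(0)=0$, layer $\ell$ evolves by

$$
\begin{aligned}
v^\ell(t)&=\beta^\ell u^\ell(t-1)+W^\ell s^{\ell-1}(t)+R^\ell s^\ell(t-1)+b^\ell,\\
s^\ell(t)&=[\,v^\ell(t)\ge\vartheta^\ell\,],\\
u^\ell(t)&=(v^\ell(t)-\vartheta^\ell\mathbf 1)\odot(\mathbf 1-s^\ell(t)).
\end{aligned}
$$

Brackets denote entrywise indicators, $\beta^\ell\in[0,1]$ and $\vartheta^\ell>0$. The output layer does not spike and returns

$$z(t)=\beta^{L+1}z(t-1)+W^{L+1}s^L(t)+b^{L+1}\in\mathbb R^m .$$

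The initial potentials are parameters. All our results also hold for the reset rules $u=v\odot(\mathbf 1-s)$ and $u=v-\vartheta s$.

**Definition 2.1** (Resources). *An RSNN has $n_1+\dots+n_L$ **neurons**. Its **spike count** is the largest number of neurons firing in one step, over all steps and inputs. It has **precision** $b$ if each parameter is a ratio of integers of absolute value at most $2^b$.*

### 2.2 LIPSCHITZ CAUSAL MAPPINGS AS TARGET FUNCTIONS

Write $|\cdot|$ for the maximum norm and fix $\lambda>0$.

**Definition 2.2** (Targets). *A **transition** is a map $f:[0,1]^n\times[0,1]^m\to[0,1]^m$ with*

$$|f(x,y)-f(x',y')|\le|x-x'|+\lambda|y-y'|.\tag{1}$$

*The class $\mathcal F_{T,T}$ consists of the maps $F:(x(t))_{t\le T}\mapsto(y(t))_{t\le T}$ given by $y(0)=0$ and $y(t)=f_t(x(t),y(t-1))$, where the $f_t$ are transitions. The **time-invariant** class $\mathcal F_{T,1}$ is the subclass with $f_1=\dots=f_T$.*

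An RSNN **$\epsilon$-approximates** $F$ if $|z(t)-y(t)|\le\epsilon$ for all $t\le T$ and all inputs in $[0,1]^{n\times T}$. The summed Euclidean error used by Nguyen et al. (2026) is then at most $T\sqrt m\,\epsilon$.

## 3 OPTIMAL RSNN SEQUENCE APPROXIMATION

For $\tau\in\{1,T\}$ put

$$
d=\min\{nT,\;n+m\},\qquad \Gamma=\sum_{j=0}^{T-1}\lambda^j,\qquad
E=\begin{cases}\tau\,\epsilon^{-d},&\lambda<1,\\ \tau\,T^{d-1}\epsilon^{-d},&\lambda=1,\\ \lambda^{dT}\epsilon^{-d},&\lambda>1,\end{cases}
$$

and

$$N^*=\frac{\Gamma}{\epsilon}+\sqrt{\frac{E}{\log E}} .$$

Unless stated otherwise, implied constants do not depend on $T$, $\epsilon$ or the target.

**Theorem 3.1** (Optimal size). *Fix $n,m\in\mathbb N$ and $\lambda>0$. There is $\epsilon_0>0$ such that the following hold for all $0<\epsilon\le\epsilon_0$, $T\in\mathbb N$ and $\tau\in\{1,T\}$.*

1. *Fix $\theta\in(0,1/4]$. Every $F\in\mathcal F_{T,\tau}$ is $\epsilon$-approximated by an RSNN with $O(N^*)$ neurons, precision $O(\log E)$ and spike count $O(\Gamma/\epsilon+E^\theta)$. Its depth is bounded in terms of $\theta$ alone. If $\lambda<1$ and $\tau=1$, one such network, with $d=n+m$, works for all $T$ at once.*
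2. *For some $F\in\mathcal F_{T,1}$, every $\epsilon$-approximating RSNN, of any depth and with arbitrary real parameters, has spike count $\Omega(\Gamma/\epsilon)$.*
3. *Fix $C\ge1$. For some $F\in\mathcal F_{T,\tau}$, every $\epsilon$-approximating RSNN of precision $C\log E$, of any depth, has $\Omega(N^*)$ neurons.*
4. *The bound in (3) holds for arbitrary real parameters if $T$ is fixed (the constant may then depend on $T$). It also does so if $\lambda<1$ and $\tau\le\epsilon^{-d}/\log(1/\epsilon)$. For $\lambda>1$ and all $T$, it holds for real parameters with $N^*/\sqrt{\log E}$ in place of $N^*$.*

The choice $\theta=1/4$ gives an absolute bound on the depth. The choice $\theta=1/(2n+2m)$ gives $E^\theta=O(\Gamma/\epsilon)$ whenever $\lambda\ge1$ or $\tau\le\epsilon^{-d}$. In that range, one network is optimal in both neurons and spikes.

Bounded depth also extends to the full setting of the earlier theorem.

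**Theorem 3.2** (Continuous and binary targets). *There is an absolute constant $L_0$ with the following properties.*

1. *Let $K\subset\mathbb R^n$ be compact. Let $y(1)=f_1(x(1))$ and $y(t)=f_t(x(t),y(t-1))$ for $2\le t\le T$, with all $f_t$ continuous. This map is a uniform limit on $K^T$ of RSNNs of depth at most $L_0$.*
2. *Fix $n,m$ and let $T\ge2$. Every such map with inputs in $\{0,1\}^n$ and outputs in $\{0,1\}^m$ is realized exactly at depth at most $L_0$, with precision $O(\log T)$ and $O(\sqrt{T/\log T})$ neurons. At this precision the order is optimal.*

The upper bounds are proved in Appendix D and the lower bounds in Appendix E. The central step is Lemma D.7, which computes $k$ consecutive transitions in depth $O(\log k)$ at optimal size. A coarse trajectory predicts which small parts of the transition tables a finer trajectory will visit, and all these parts are fetched in parallel. For a large constant $k$ the circuit is fast enough to keep up with the input, so it fits into one recurrent layer.

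## 4 THE COST OF LONG SEQUENCES

Once $nT\ge n+m$, the optimal number of neurons at logarithmic precision has the following order.

| | Time-varying | Time-invariant |
|---|---|---|
| $\lambda<1$ | $\frac1\epsilon+\sqrt{\frac{T\epsilon^{-d}}{\log(T/\epsilon)}}$ | $\frac1\epsilon+\sqrt{\frac{\epsilon^{-d}}{\log(1/\epsilon)}}$ |
| $\lambda=1$ | $\frac T\epsilon+\sqrt{\frac{T^d\epsilon^{-d}}{\log(T/\epsilon)}}$ | $\frac T\epsilon+\sqrt{\frac{T^{d-1}\epsilon^{-d}}{\log(T/\epsilon)}}$ |
| $\lambda>1$ | $\frac{\lambda^T}\epsilon+\sqrt{\frac{\lambda^{dT}\epsilon^{-d}}{\log(\lambda^T/\epsilon)}}$ | the same |

For comparison, implementing the construction of Nguyen et al. (2026) with one neuron per grid cell gives order $T^2\epsilon^{-d}$ neurons in the contractive case.

The case $\lambda=1$, which includes running sums, is cheaper than a direct discretization suggests. Errors add up, so each transition is needed to accuracy $\epsilon/T$, which suggests tables with $T(T/\epsilon)^d$ entries. We save a factor $T$ by storing the transitions only on parallel hyperplanes of the state space, about $\epsilon$ apart.

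## 5 CONCLUSION

We have determined the optimal size of RSNNs for Lipschitz causal maps and attained it at bounded depth. The depth constant is large and we have not optimized it.

For parameters of unlimited precision our answer is incomplete. A factor $\sqrt{\log E}$ remains when $\lambda>1$ and $T$ grows. We also have no general matching bound for growing $T$ when $\lambda=1$, or for contractive time-varying systems with $T>\epsilon^{-d}/\log(1/\epsilon)$. The capacity of recurrent networks can grow with the sequence length (Koiran & Sontag, 1998), so long weights may help in these ranges.

## A ROADMAP TO THE APPENDIX

- Section B fixes notation.
- Section C compares our results with earlier work and credits the tools we use.
- Section D proves the upper bounds. Auxiliary results come first (D.1), followed by the binary case (D.2) and the continuous-valued case (D.3).
- Section E proves the lower bounds, first for spikes (E.1) and then for neurons (E.2 and E.3).

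## B NOTATIONS

Logarithms are to base 2. The all-ones vector is $\mathbf 1$ and the first unit vector is $\mathbf e_1$. We write $\lfloor q\rfloor_h$ for entrywise rounding down to a multiple of $h$. The map $\operatorname{clip}$ is entrywise projection onto the cube under discussion.

Implied constants may depend on $n,m,\lambda$ and on quantities declared fixed. An **absolute** constant depends on none of these.

## C RELATED WORKS

**Expressivity of SNNs.** The closest work is Nguyen et al. (2026), whose model and target class we adopt. For static Lipschitz targets, Nguyen et al. (2025) use $O(\epsilon^{-n})$ neurons. They and Kong et al. (2025) bound the first-layer width from below by counting constant pieces along a line. Proposition E.1 extends that idea to recurrent networks with analog memory. Hundrieser et al. (2025) give nearly optimal exact representations of input-dominated spike-train maps in a different, feedforward model. For a single input and $T$ spikes, they use $O(\sqrt T)$ neurons and depth $O(\log T)$.

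**Rates for recurrent models.** Pan et al. (2024) prove metric-entropy optimality for fading-memory systems, using recurrent networks that evaluate a whole ReLU network between consecutive inputs. Abadie et al. (2026) and Liang & Chen (2026) obtain rates for static targets by iterating ReLU modules. Alon et al. (1991), Indyk (1995) and Horne & Hush (1996) simulate finite automata over a binary alphabet by threshold networks. Over a fixed alphabet, grouping several input symbols enlarges the transition table only by a constant factor. Here each extra symbol would cost a factor of at least order $\epsilon^{-n}$.

**Tools.** The size bound in Lemma D.1 is the classical one for threshold circuits (Nechiporuk, 1964; Lupanov, 1973). We include a proof because we need long output words and low activity. Storing a Lipschitz function through its increments goes back to Kolmogorov & Tikhomirov (1959) and was used for networks by Yarotsky (2018). Lemma D.4 is a form of look-ahead pipelining (Parhi & Messerschmitt, 1989). Lemma D.7 draws on parallel prefix computation (Ladner & Fischer, 1980) and on the coarse predictors of parallel-in-time integration (Lions et al., 2001). Formula (5) is a local variant of the extension formula of McShane (1934). The counting in Lemma E.5 follows Goldberg & Jerrum (1995) and Bartlett et al. (2019).

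## D PROOF OF THE UPPER BOUNDS FROM SECTION 3

All networks in this section have leak $0$ and threshold $1$. Their neurons are therefore threshold gates, and the reset rule plays no role.

### D.1 AUXILIARY RESULTS

A **circuit** is an acyclic network of gates $[\sum_i w_i\xi_i\ge w_0]$ with integer weights and Boolean inputs. Integers are coded in binary. The **size** is the number of gates and inputs. The **activity** is the largest number of these that equal $1$, over all inputs in the stated domain.

Fix an integer $r\ge1$, to be chosen at the end, and put $V=E^{1/r}$. Then $\log E=O(V)$. The letter $c$ denotes an absolute exponent, which may increase from one statement to the next.

- A circuit has **cost $Z$** if its size is $O(Z+V^c)$ and its activity and weights are $O(V^c)$.
- A circuit is **small** if it has cost $0$ and absolute depth.

We use the following fact (Chandra et al., 1984). The sum of $s$ integers of $s$ bits, and the product and comparison of two such integers, have circuits of absolute depth whose size and weights are polynomial in $s$.

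On lists of $O(V^c)$ bits, these operations therefore have small circuits. So do subtraction, clipping, maxima, rounding to a fixed power of two, and retrieving a list entry by its key, since all comparisons can be made in parallel. Removing duplicates is also small: mark the first occurrences and number them by iterated addition.

#### D.1.1 STATIC LOOK-UP TABLES

**Lemma D.1** (Sparse memory). *Let $B=O(V^2)$ and $AB=O(E)$. Every map $\{0,\dots,A-1\}\to\{0,1\}^B$ has a circuit of absolute depth and cost $\sqrt{AB/\log E}$.*

*Proof.* Choose $J=2^\gamma$ with $V<J\le2V$, so that $\gamma\ge(\log E)/r$. If $B\le\gamma/2$, merge consecutive words in groups of a power of two, so that the merged length lies in $(\gamma/2,\gamma]$. A small circuit recovers the original word from the low address bits. If $B>\gamma/2$, cut each word into pieces of $\gamma$ bits. Either way we obtain $w=O(V^2)$ tables with a common set of $A'$ addresses and values in $\{0,\dots,J-1\}$, where

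$$A'w\le 2AB/\gamma+1 .$$

Choose a power of two $I\in[\sqrt{A'w},2\sqrt{A'w})$. Split the address bits into a slot $j<J$, a row $i<I$ and a group $\alpha<\lceil A'/(IJ)\rceil$. One gate per row computes its indicator $\xi_i$, and one gate per group computes its indicator $\eta_\alpha$. All $w$ tables share these gates.

Consider one table. For each row and group, let $\pi_{i\alpha}(0),\dots,\pi_{i\alpha}(J-1)$ list the slots in nondecreasing order of stored value. Let $\nu_{i\alpha}(u)$ be the number of slots with value below $u$. For each $\alpha$, each $l<J$ and $e\in\{0,1\}$, take the gate

$$C^e_{\alpha l}=\Big[\,j-\sum_i\pi_{i\alpha}(l)\,\xi_i-2J(1-\eta_\alpha)\ge e\Big].$$

In the addressed group, $\sum_l l\,(C^0_{\alpha l}-C^1_{\alpha l})$ is the position of $j$ in the sorted list. For $1\le u<J$, take the gate

$$D_{\alpha u}=\Big[\sum_l l\,(C^0_{\alpha l}-C^1_{\alpha l})-\sum_i\nu_{i\alpha}(u)\,\xi_i-2J(1-\eta_\alpha)\ge0\Big].$$

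In the addressed group, $D_{\alpha u}=[v\ge u]$, where $v$ is the requested value. In every other group all these gates vanish. If $\varphi(v)$ is a binary digit of $v$, then

$$\varphi(v)=\sum_{u\ge1}\big(\varphi(u)-\varphi(u-1)\big)[v\ge u],\tag{2}$$

so one further gate computes it.

The number of gates is $I+O(wJ\lceil A'/(IJ)\rceil)=O(\sqrt{A'w}+wJ)$. Only two indicators, the addressed groups and the output gates can fire, so $O(wJ)=O(V^3)$ gates are active. All weights are $O(J+\log E)$. ∎

**Lemma D.2** (Lipschitz tables). *Let $2\le\rho\le M$ be powers of two with $\log M=O(\rho)$, and let $\nu=O(1)$. For $i<A$ and $j<B$, let $\phi_{ij}:\{0,\dots,M\}^\nu\to\{0,\dots,M\}$ change by at most $1$ when its first argument changes by $1$. Suppose $B\rho=O(V^2)$ and $ABM^\nu=O(E)$. Then $(i,a)\mapsto(\phi_{ij}(a))_{j<B}$ has a circuit of absolute depth and cost $\sqrt{ABM^\nu/\log E}$.*

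*Proof.* Cut the range of $a_1$ into runs of length $\rho$, padding the last one. Store one word for each $i$, each run and each $(a_2,\dots,a_\nu)$. For every $j$, this word holds the first value of $\phi_{ij}$ on the run and the following increments, which lie in $\{-1,0,1\}$. There are $O(AM^\nu/\rho)$ words of $O(B\rho)$ bits, so Lemma D.1 applies. Small circuits form the address and add the appropriate increments. ∎

#### D.1.2 RSNN BUILDING BLOCKS

**Lemma D.3** (Encoding layer). *Let $\tau\in\{1,T\}$. There is a first layer with $nM+O(\log(\tau+1))$ neurons in which every binary digit of $\min\{t,\tau\}$ and of $\lfloor Mx(t)\rfloor$ is a linear form in $s^1(t)$ with coefficients in $\{-1,0,1\}$. Its parameters are integers of size $O(M+\tau)$.*

*Proof.* For the input, use the neurons $[Mx_i(t)\ge u]$ with $1\le u\le M$ and apply (2). For $\tau=1$, add a neuron that always fires.

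For $\tau=T$, let $c_j(t)$ be digit $j$ of $t$ and put $\sigma_j=1+\sum_{i\le j}2^ic_i(t-1)$. Then

$$c_j(t)=[\sigma_j\ge2^j]-[\sigma_j\ge2^{j+1}].$$

Take these two indicators as neurons. By induction, starting from $s^1(0)=0$, each $\sigma_j$ is an affine function of $s^1(t-1)$. ∎

Let $\mathcal A$ and $Q$ be sets of bit strings of fixed lengths, each containing the zero string. Let $G:\mathcal A\times Q\to Q$ satisfy $G(0,0)=0$. Its **$k$-step map** is

$$(q,\omega_1,\dots,\omega_k)\mapsto G(\omega_k,\cdot)\circ\dots\circ G(\omega_1,\cdot)(q).$$

**Lemma D.4** (Real-time execution). *Suppose the $k$-step map has a circuit of depth at most $k$, size $Z$ and activity $a$. Suppose the bits of $\omega_t\in\mathcal A$ are linear forms in $s^1(t)$. Put $q_0=0$ and $q_t=G(\omega_t,q_{t-1})$. Then $k+1$ further layers produce $q_t$ among the last-layer spikes at time $t$, for every $t\ge1$. They have $O(kZ)$ neurons and spike count $O(k(a+1))$.*

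*Proof.* Arrange the circuit in levels $0,\dots,k$. Level $j$ contains a copy of each input, a copy of each gate of depth at most $j$, and a copy of an extra input $e=1$. Each level then reads only the preceding one. Rewrite each gate $[w\cdot\xi\ge w_0]$ as $[w\cdot\xi+(1-w_0)e\ge1]$. A level is now silent whenever the preceding level is silent.

Put $\omega_t=0$ and $q_t=0$ for $t\le0$, which is consistent with the recursion. The second RSNN layer contains:

- a neuron that fires at every $t\ge1$;
- a delay line holding $\omega_{t-k+1},\dots,\omega_t$ at time $t$;
- levels $1,\dots,k$ of the circuit, joined by recurrent connections.

Call the output gates in level $k$ the register. Level 1 reads the constant neuron, the delay line and the register.

All spikes vanish at time $0$, so level $j$ is silent up to time $j$. The register therefore holds $0=q_{t-k}$ for $1\le t\le k$. Suppose it holds $q_{t-k}$ at some time $t\ge1$. Then at time $t+j$, level $j$ carries its values for the input $(q_{t-k},\omega_{t-k+1},\dots,\omega_t)$. Hence the register holds $q_t$ at time $t+k$. By induction it holds $q_{t-k}$ at every time $t\ge1$.

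The next $k$ layers form a feedforward copy of the circuit, reading the same neurons as level 1. They return $q_t$ at time $t$. At each time, each level of either copy is silent or is evaluating a valid input, so it has at most $a+1$ spikes. ∎

### D.2 EXACT REALIZATION OF BINARY CAUSAL FUNCTIONS

*Proof of the upper bound in Theorem 3.2(2).* Apply Section D.1 with $E=T$. Let $\omega_t=(t,x(t))$ and $G((t,x),q)=f_t(x,q)$, where $f_0=0$ and $f_1$ ignores $q$. The truth table of $f_t$ has $O(1)$ bits. By Lemma D.1, it can be fetched from $t$ at cost $\sqrt{T/\log T}$.

For fixed $k$, fetch $k$ truth tables in parallel. The rest of the $k$-step map is a function of $O(1)$ bits and has a disjunctive normal form of size $O(1)$. The total depth is at most an absolute constant $D$, whatever $k$ is. Take $k=D$ and $r=\lceil4c\rceil$, and apply Lemma D.3 with $M=1$ and then Lemma D.4. ∎

### D.3 APPROXIMATION OF CONTINUOUS-VALUED CAUSAL FUNCTIONS

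We prove Theorem 3.1(1). Until Step 5 we assume $d=n+m$.

**Step 1: A finite system that tracks the target.** Let $\rho\ge2$ be the least power of two with

$$M:=\rho^r\ge C_0\Gamma/\epsilon,$$

where $C_0\ge6$ depends only on $\lambda$ and is fixed in Lemma D.5. Then $M=\Theta(\Gamma/\epsilon)$ and $\log M=O(\rho)$. In the cases $\lambda<1$, $\lambda=1$ and $\lambda>1$ we have, respectively,

$$E=\Theta(\tau M^d),\qquad E=\Theta(\tau M^d/T),\qquad E=\Theta(M^d).\tag{3}$$

In each case $M^m\le M^{d-1}=O(E)$, so $\rho^m=O(V)$.

Put $Q=\{0,\dots,M\}^m$, $Q_h=Q\cap h\mathbb Z^m$ and $\mathcal A=\{0,\dots,\tau\}\times\{0,\dots,M\}^n$. We call the first component of $\omega\in\mathcal A$ its stamp. With $f_0=0$, define

$$\omega_t=(\min\{t,\tau\},\lfloor Mx(t)\rfloor),\qquad g((t,a),q)=\lfloor Mf_t(a/M,q/M)\rfloor .$$

By (1),

$$|g(\omega_t,q)-My(t)|\le2+\lambda|q-My(t-1)|,\qquad |g(\omega,q)-g(\omega,q')|\le\lceil\lambda|q-q'|\rceil.\tag{4}$$

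We define $G:\mathcal A\times Q\to Q$ in three cases.

- For $\lambda<1$, let $G=g$.
- For $\lambda>1$, let $h_t$ be the largest power of two not exceeding $\min\{\rho,\lambda^{t/2}\}$. Put $G((t,a),q)=g((t,a),\lfloor q\rfloor_{h_t})$.
- For $\lambda=1$, let $w$ be the power of two in $[T,2T)$. It divides $M$. Call the hyperplanes $q_1\in w\mathbb Z$ *walls*. For $\sigma\in\{-1,1\}^m$, let $s_\sigma\in[0,w)$ be the least integer with $q_1+s_\sigma\sigma_1\in w\mathbb Z$. Then $p_\sigma(q)=\operatorname{clip}(q+s_\sigma\sigma)\in Q$ lies on a wall. With entrywise maxima, put

$$G(\omega,q)=\max\Big\{0,\ \max_\sigma\big(g(\omega,p_\sigma(q))-s_\sigma\mathbf 1\big)\Big\}.\tag{5}$$

In all cases $G(0,0)=0$.

**Lemma D.5** (Tracking). *For a suitable $C_0$, the orbit $q_0=0$, $q_t=G(\omega_t,q_{t-1})$ satisfies $|q_t/M-y(t)|\le\epsilon$ for $t\le T$. Moreover, for some $\Lambda=O(1)$,*

$$|G(\omega,q)-G(\omega,q')|\le\Lambda(|q-q'|+\rho).\tag{6}$$

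*Proof.* Let $e_t=|q_t-My(t)|$. For the first claim it suffices to show $e_t\le C_0\Gamma$.

For $\lambda<1$, (4) gives $e_t\le2\Gamma$. For $\lambda>1$, it gives $e_t\le2+\lambda^{1+t/2}+\lambda e_{t-1}$, and hence

$$e_t\le\lambda^T\sum_{j\ge1}\big(2\lambda^{-j}+\lambda^{1-j/2}\big)\le C_0\Gamma .$$

In both cases (6) follows from (4), using $h_t\le\rho$ in the second.

Now let $\lambda=1$. We claim that $e_{t-1}\le R$ and $R\ge2w$ imply $e_t\le R+2$. Put $q=q_{t-1}$ and $Y=My(t-1)$. Clipping does not increase the distance to $Y$, so $|p_\sigma(q)-Y|\le R+s_\sigma$ for every $\sigma$. By (4), every term of (5) is entrywise at most $My(t)+(R+2)\mathbf 1$.

For the other direction, let $\sigma$ be the sign vector of $Y-q$, with ties broken arbitrarily. Then

$$|p_\sigma(q)-Y|\le\max_i\big||Y_i-q_i|-s_\sigma\big|\le\max\{R-s_\sigma,s_\sigma\}=R-s_\sigma .$$

By (4), the corresponding term of (5) is entrywise at least $My(t)-(R+2)\mathbf 1$. This proves the claim, and so $e_t\le2w+2t\le6T=6\Gamma$.

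It remains to check (6) for $\lambda=1$. We suppress $\omega$. Since $g$ is 1-Lipschitz on $Q$,

$$g(q)-2\min_\sigma s_\sigma\,\mathbf 1\le G(q)\le g(q).$$

Let $|q-q'|=1$. If either point lies on a wall, then $\min_\sigma s_\sigma\le1$ at both, so $|G(q)-G(q')|\le3$. Otherwise both lie strictly between the same two walls. Then $s_\sigma$ changes by at most $1$ and $p_\sigma$ by at most $2$, which gives the same bound. Chaining such steps shows that $G$ is 3-Lipschitz. ∎

**Step 2: Reading a window of the table.** Many nearby states can be processed for the price of one.

**Lemma D.6** (Windows). *Fix an integer $C\ge1$ and let $h\in\{1,\rho,\dots,\rho^{r-1}\}$. There is a circuit of absolute depth and cost $\sqrt{E/\log E}$ that maps $(\omega,\bar q)\in\mathcal A\times Q_h$ to a list of all pairs*

$$(q,G(\omega,q)),\qquad q\in Q_h,\quad|q-\bar q|\le C\rho h .$$

*The list has length $O(\rho^m)$ and may contain repetitions.*

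*Proof.* We first show how to read $g$. Let $U=Q\cap(l_1\mathbb Z\times\dots\times l_m\mathbb Z)$, where the $l_i\in[h,M]$ are powers of two. Let $I$ be an interval of stamps with $\#I\,\#U\,M^n=O(E)$. Suppose we are given $\omega$ with stamp in $I$, together with $O(\rho^m)$ points of $U$ that lie in $O(1)$ sets of diameter $O(\rho h)$. We claim that $g(\omega,\cdot)$ can be evaluated at all these points in absolute depth and at cost

$$\sqrt{\#I\,\#U\,M^n/\log E}.\tag{7}$$

Cut axis $i$ of $U$ into runs of $\min\{\rho,M/l_i\}$ points, padding the last run. Call the products of runs *tiles*. The tiles have a common size of at most $\rho^m$, and their total size is $O(\#U)$. On each axis, either consecutive runs start at least $\rho h$ apart or there are only two runs. The given points therefore meet $O(1)$ tiles, and a small circuit lists these tiles.

Apply Lemma D.2 with $i$ indexing a stamp and a tile, and $j$ indexing a point of the tile and an output coordinate. The stored functions are the coordinates of $a\mapsto g((t,a),q)$, which are 1-Lipschitz. Also $B\rho=O(\rho^{m+1})=O(V^2)$. Thus $O(1)$ parallel copies of that circuit fetch the required tiles, with unused copies fetching a default tile. A small circuit then selects the values. This proves (7).

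Now list the window as $\operatorname{clip}(\bar q+hj)$ for $j\in\mathbb Z^m$ with $|j|\le C\rho$.

*Case $\lambda<1$.* Take $U=Q_h$ and all stamps. By (3), the cost (7) is as claimed.

*Case $\lambda=1$.* Take all stamps, $l_1=\max\{h,w\}$ and $l_i=h$ for $i\ge2$. For $q\in Q_h$ we have $p_\sigma(q)\in U$: if $h\ge w$ then $s_\sigma=0$, and otherwise $h$ divides $s_\sigma$.

If $w\le\rho h$, all the points $p_\sigma(q)$ lie within $O(\rho h)$ of $\bar q$. If $w>\rho h$, the window meets $O(1)$ walls and $O(1)$ open slabs between walls, and $p_\sigma$ is 2-Lipschitz on each. So (7) applies in both situations, with $\#U=O(M^m/T)$. By (3) the cost is as claimed. Small circuits compute the points $p_\sigma(q)$ and evaluate (5).

*Case $\lambda>1$.* Use a separate circuit for each stamp $t$, with $U=Q_{\max\{h,h_t\}}$ and the points $\lfloor q\rfloor_{h_t}$. These points form a set of diameter $O(\rho h)$, since $h_t\le\rho$. Run all the circuits, each with its own stamp, and select the result for the actual stamp.

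Since $\lambda^{T-1}\le M=\rho^r$, we have $T=O(\log\rho)$. There are therefore $O(V)$ circuits. Their costs (7) sum to at most a constant times

$$\sqrt{\frac{M^d}{\log E}}\sum_{t=0}^{T}h_t^{-1/2}\le\sqrt{\frac{2M^d}{\log E}}\Big(\sum_{t\ge0}\lambda^{-t/4}+\frac{T+1}{\sqrt\rho}\Big)=O\Big(\sqrt{\frac E{\log E}}\Big).\qquad∎$$

**Step 3: Many transitions in few levels.**

**Lemma D.7** (Acceleration). *There is an absolute constant $D$ such that, for each fixed power of two $k\ge2$, the $k$-step map of $G$ has a circuit of depth at most $Dr\log k$ and cost $\sqrt{E/\log E}$.*

*Proof.* Let the input be $(q,\omega_1,\dots,\omega_k)$. For $h\in\{1,\rho,\dots,\rho^{r-1}\}$, define the orbit at scale $h$ by

$$q^h_0=\lfloor q\rfloor_h,\qquad q^h_i=\lfloor G(\omega_i,q^h_{i-1})\rfloor_h\quad(1\le i\le k).$$

At the top scale $M=\rho^r$, set $q^M_i=0$ for all $i$. The required output is $q^1_k$. By (6),

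$$|q^h_i-q^1_i|\le h+\Lambda\big(|q^h_{i-1}-q^1_{i-1}|+\rho\big).$$

Hence there is an integer $C_k\ge1$, depending only on $k$ and $\Lambda$, with $|q^h_i-q^1_i|\le C_kh$ for $\rho\le h<M$. The same bound is trivial for $h=1$ and $h=M$. Consequently,

$$|q^h_i-q^{\rho h}_i|\le2C_k\rho h\qquad(0\le i\le k,\ h<M).\tag{8}$$

Suppose the orbit at scale $\rho h$ is known. Apply $k$ parallel copies of Lemma D.6, with $C=2C_k$, to the pairs $(\omega_i,q^{\rho h}_{i-1})$. After rounding, we obtain tables of partial maps $\psi_i:q'\mapsto\lfloor G(\omega_i,q')\rfloor_h$. By (8), the domain of $\psi_i$ contains $q^h_{i-1}$.

Each table has $O(V)$ entries. A small circuit composes two tables by looking up each value of the first among the keys of the second, and flagging the result if it is undefined. Composition does not lengthen the tables. Balanced trees therefore compute all the maps $\psi_i\circ\dots\circ\psi_1$ in at most $\log k$ rounds. Evaluating them at $q^h_0$ gives the whole orbit at scale $h$.

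Starting at scale $M$, we reach scale $1$ after $r$ such stages. Each stage has depth at most an absolute multiple of $\log k$. The numbers $k$, $r$ and $C_k$ enter the cost only through its implied constants. ∎

**Step 4: Assembling the network.** Take $r=\lceil c/\theta\rceil$, so that $V^c\le E^\theta$. Let $k\ge2$ be the least power of two with $Dr\log k\le k$. Both numbers depend only on $\theta$.

Lemmas D.3, D.4 and D.7 give a network with $k+2$ hidden layers that holds $q_t$ at time $t$. The output $z(t)=q_t/M$ is linear in these bits, and it is $\epsilon$-accurate by Lemma D.5. The number of neurons is

$$O\big(M+E^\theta+\sqrt{E/\log E}\big)=O(N^*),$$

and the spike count is $O(M+E^\theta)$. The hidden parameters are integers of size $O(M+\tau+V^c)=O(E)$, and the nonzero output weights have the form $2^j/M$. The precision is therefore $O(\log E)$.

If $\lambda<1$ and $\tau=1$, replace $\Gamma$ by $1/(1-\lambda)$ in the choice of $M$. The construction then does not depend on $T$.

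**Step 5: Short sequences.** Suppose $d=nT<n+m$. Then $T\le m$. With $M$ as above, $M=\Theta(1/\epsilon)$ and $E=\Theta(M^{nT})$.

Use Lemma D.3 with the full clock. A second layer holds $t$ and a delay line with the last $T$ quantized inputs. The value $y(t)$ is a function of $(x(t),\dots,x(t-T+1))$ that ignores times before $1$. It is $\Gamma$-Lipschitz in this vector and 1-Lipschitz in $x(t)$.

Tabulate $\lfloor My(t)\rfloor$ on the grid by Lemma D.2, with $\nu=nT$, $A=T$ and $B=m$, and realize the circuit by feedforward layers. The error is at most $(\Gamma+1)/M\le\epsilon$, and the resource bounds follow as in Step 4. This completes the proof of Theorem 3.1(1). ∎

*Proof of Theorem 3.2(1).* The trajectories stay in a bounded set. After affine changes of coordinates, we may assume that $K\subset[0,1]^n$ and that they stay in $[0,1]^m$. Regard $f_1$ as constant in $y$. Extend each $f_t$ from $K\times[0,1]^m$ to $[0,1]^{n+m}$ by Tietze's theorem, and clip its values to $[0,1]^m$.

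Approximate these maps uniformly by Lipschitz maps $\tilde f_t$ into $[0,1]^m$. By uniform continuity and induction on $t$, the trajectories converge uniformly. Let $\lambda\ge1$ bound the Lipschitz constants of the chosen $\tilde f_t$. The maps $(x,y)\mapsto\lambda^{-1}\tilde f_t(x,\operatorname{clip}(\lambda y))$ satisfy (1) and generate the same trajectories divided by $\lambda$. Apply Theorem 3.1(1) with $\theta=1/4$, and absorb the affine maps into the first layer and the output layer. ∎

## E PROOF OF THE LOWER BOUNDS FROM SECTION 3

Throughout this section, $\epsilon_0$ is sufficiently small in terms of $n,m,\lambda$.

### E.1 A LOWER BOUND ON THE SPIKE COUNT

**Proposition E.1.** *Let $\alpha=1/(3+3\lambda)$ and $\epsilon\le\alpha/12$. Consider the time-invariant target with transition $f(x,y)=\operatorname{clip}(x_1-\lambda y_1)\,\mathbf e_1$. In every RSNN that $\epsilon$-approximates it, at least $\alpha\Gamma/(24\epsilon)$ first-layer neurons fire together on some input.*

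*Proof.* Suppose that at most $S$ first-layer neurons ever fire together. We build an input $x(t)=\xi_t\mathbf e_1$ step by step. Given the past, let

$$I_t=\lambda y_1(t-1)+[\alpha,2\alpha].$$

Choosing $\xi_t\in I_t$ gives $y_1(t)\in[\alpha,2\alpha]$, and so $I_t\subset[0,1]$ at every step.

Each first-layer spike at time $t$ is a monotone function of $\xi_t$. If it is not constant on $I_t$, the neuron fires at an endpoint of $I_t$. There are thus at most $2S$ switching points. Hence $I_t$ contains an open interval of length $\alpha/(2S+1)$ on which $s^1(t)$ is constant. Let $\xi_t$ be its midpoint.

Put $\delta=\alpha/(6S+3)$ and $\xi'_t=\xi_t+(-1)^t\delta$. We claim that the two inputs produce the same first-layer spikes. Assume this before time $t$, and consider a neuron with weight $w$ on $x_1$. Under each of the reset rules, its potentials in the two runs satisfy

$$v'(t)-v(t)=(-1)^tw\delta\kappa_t,\qquad\kappa_t=1-\beta^1\chi_{t-1}\kappa_{t-1},\qquad\kappa_0=0 .$$

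Here $\chi_{t-1}=0$ if the neuron was reset to zero at time $t-1$, and $\chi_{t-1}=1$ otherwise. Thus $\kappa_t\in[0,1]$. So $v'(t)$ is the potential that the first run would give for the current input $\xi_t+(-1)^t\kappa_t\delta$. This input lies in the chosen open interval, so the spike is unchanged. The claim follows, and the two network outputs coincide.

Until clipping first acts in the second run, the targets satisfy

$$(-1)^t\big(y_1'(t)-y_1(t)\big)=\delta\sum_{j<t}\lambda^j .$$

If clipping does act, the targets differ at that step by at least $\alpha$. Hence $2\epsilon\ge\min\{\alpha,\delta\Gamma\}$, which forces $6S+3\ge\alpha\Gamma/(2\epsilon)$. The right side is at least $6$, so $S\ge\alpha\Gamma/(24\epsilon)$. ∎

This proves Theorem 3.1(2). It also gives the lower bound $\Omega(\Gamma/\epsilon)$ on the number of neurons, so only the second term of $N^*$ remains.

### E.2 LARGE FAMILIES OF SEPARATED TARGETS

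A map into $[0,1]^m$ that satisfies (1) on a subset of $[0,1]^{n+m}$ extends to a transition. Indeed, a real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension (McShane, 1934). Apply this to each coordinate with the metric $|x-x'|+\lambda|y-y'|$, and clip.

**Lemma E.2** (Removing time dependence). *Suppose $F$ uses transitions $f^{(1)},\dots,f^{(s)}$ according to a schedule $i(t)$, and let $\kappa=1/(2s)$. Then some $\tilde F\in\mathcal F_{T,1}$ satisfies $\tilde F(\tilde x)=\kappa F(x)$ for all $x$, where $\tilde x(t)=\kappa x(t)+2\kappa(i(t)-1)\mathbf e_1$.*

*Proof.* Define $f(\kappa x+2\kappa(i-1)\mathbf e_1,\kappa y)=\kappa f^{(i)}(x,y)$. Condition (1) holds for each fixed $i$. For different $i$, the inputs are at least $\kappa$ apart and the values at most $\kappa$ apart. Extend $f$ to a transition. ∎

A **test** is an input sequence with a reading time. A set of tests has **type $(P,K,p)$** if it has $P$ elements and splits into $K$ groups as follows: the tests in one group agree up to some time $t_0\ge0$ and are all read at time $t_0+p$. A class **shatters** the set if, for every labeling $\sigma\in\{0,1\}^P$, some member has first output coordinate $3\epsilon\sigma$ on the tests.

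**Lemma E.3** (Shattered tests). *Let $m'=d-n$ and $p=1+\lceil m'/n\rceil$, so that $p\le\min\{T,m+1\}$.*

- *(a) $\mathcal F_{T,1}$ shatters a set of type $(\Theta(\epsilon^{-d}),1,p)$.*
- *(b) $\mathcal F_{T,T}$ shatters a set of type $(\Theta(T\epsilon^{-d}),\lfloor T/p\rfloor,p)$.*
- *(c) If $\lambda>1$, then $\mathcal F_{T,1}$ shatters a set of type $(\Theta(\lambda^{dT}\epsilon^{-d}),1,T)$.*

*Proof.* Let $\mu=\min\{1,\lambda\}$. The *loading* transition returns the first $m$ entries of $(x,\mu y)$. In $p-1$ loading steps, the inputs can set the first $m'$ state coordinates to any point of $[0,\mu^p]^{m'}$, whatever the earlier state was.

For $0<\eta\le1$, let

$$X=(\eta/\mu)\mathbb Z^d\cap\big([0,1]^n\times[0,\mu^p]^{m'}\big),$$

which has $\Theta(\eta^{-d})$ points. Given $\sigma\in\{0,1\}^X$, prescribe the value $\eta\,\sigma(x,y_1,\dots,y_{m'})\,\mathbf e_1$ whenever $(x,y_1,\dots,y_{m'})\in X$. This satisfies (1), so it extends to a transition $f^\sigma$. A *block* consists of $p-1$ loading steps followed by $f^\sigma$. Each point of $X$ gives a test whose first output coordinate at the end of the block is $\eta$ times its label.

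For (b), take $\eta=3\epsilon$ and $\lfloor T/p\rfloor$ consecutive blocks with independent labelings. The tests of each block have zero input before that block.

For (a), take one block with $\eta=18\epsilon$, followed by loading steps. For (c), take one block with $\eta=18\epsilon\lambda^{p-T}$, followed by the transition $\operatorname{clip}(\lambda y)$, and read at time $T$. In both cases apply Lemma E.2 with $s=3$. ∎

**Lemma E.4** (Packing). *The class $\mathcal F_{T,\tau}$ contains $2^{\Omega(E)}$ maps whose pairwise uniform distances are at least $3\epsilon$.*

*Proof.* For $\lambda\ne1$ this follows from Lemma E.3. Let $\lambda=1$, and put $p=1+\lceil m/n\rceil$ and $K=\lfloor(T-1)/p\rfloor$. If $K=0$, then $T=O(1)$ and Lemma E.3(a) suffices. Otherwise $K=\Theta(T)$ and $d=n+m$.

Set $w=6(m+3)\epsilon$ and $\delta=w/K$. Let $X$ consist of the pairs $(x,c)$ with $x\in\delta\mathbb Z^n\cap[0,1]^n$ and

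$$c=u\mathbf 1+v,\qquad u\in3w\mathbb Z\cap[\tfrac14,\tfrac12],\qquad v\in\delta\mathbb Z^m,\quad\sum_iv_i=0,\quad|v|\le\tfrac14 .$$

Then $\#X=\Theta(\delta^{-(d-1)}w^{-1})=\Theta(T^{d-1}\epsilon^{-d})$. For $\sigma\in\{0,1\}^X$, prescribe

$$f^\sigma(x,c+s\mathbf 1)=\big(\tfrac12+s+\delta\sigma(x,c)\big)\mathbf 1,\qquad(x,c)\in X,\quad0\le s\le w .$$

This is well defined and satisfies (1), provided that distinct pairs obey

$$|x-x'|+|c-c'+(s-s')\mathbf 1|\ge|s-s'|+\delta .$$

There are three cases.

- If $u\ne u'$, the mean of the entries of $c-c'+(s-s')\mathbf 1$ has absolute value at least $2w\ge|s-s'|+\delta$.
- If $u=u'$ and $v\ne v'$, then $v-v'$ has an entry at least $\delta$ and an entry at most $-\delta$. One of them gives the bound.
- If $c=c'$, then $|x-x'|\ge\delta$.

Extend $f^\sigma$ to a transition. The target first applies the constant transition $\frac12\mathbf 1$ and then runs $K$ blocks of length $p$. Any leftover steps use the constant transition again.

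The first $p-1$ steps of a block translate the state, up to $n$ coordinates at a time, by $y_i\mapsto\operatorname{clip}(y_i+x_l-\frac12)$. Each translated coordinate uses its own input coordinate $x_l$. Feeding in the entries of $c$ moves $(\frac12+s)\mathbf 1$ to $c+s\mathbf 1$. The last step of block $j$ is $f^{\sigma_j}$. An input can thus select any element $\zeta_j\in X$ in block $j$, and the state after the last block is

$$\Big(\tfrac12+\delta\sum_{j=1}^K\sigma_j(\zeta_j)\Big)\mathbf 1 .$$

The offset $s$ never exceeds $K\delta=w$. We reserve one element of $X$ on which all $\sigma_j$ vanish.

For $\tau=1$, use the same $\sigma$ in every block. Two different choices give outputs $w$ apart on a suitable input. At most $m+2$ transitions occur, so Lemma E.2 yields $2^{\#X-1}$ time-invariant targets at distance at least $w/(2m+4)\ge3\epsilon$.

For $\tau=T$, regard $(\sigma_j)_j$ as a binary word of length $\ell=K(\#X-1)$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ has at most $2^\ell e^{-\ell/8}$ points. A greedy choice therefore gives at least $e^{\ell/8}$ words at pairwise distance at least $\ell/4$.

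Two such words differ in at least $K/4$ blocks. After exchanging them if necessary, at least $K/8$ blocks contain an element labeled $1$ by the first word and $0$ by the second. Select those elements, and select the reserved element in all other blocks. The outputs then differ by at least $w/8\ge3\epsilon$. ∎

### E.3 LOWER BOUNDS ON THE NUMBER OF NEURONS

*Proof of Theorem 3.1(3) and of optimality in Theorem 3.2(2).* There are at most $2^N$ architectures with at most $N$ neurons, and each has $O(N^2)$ parameters. Hence there are $2^{O(N^2b)}$ such networks of precision $b$. No network $\epsilon$-approximates two of the targets in Lemma E.4, so approximating all of them requires $N^2b=\Omega(E)$. Take $b=C\log E$ and combine this with Proposition E.1.

In the binary case there are already $2^{mT}$ causal maps that ignore their input. The same count gives $N^2\log T=\Omega(T)$. ∎

For real parameters we use Warren's bound in the form given by Goldberg & Jerrum (1995). If $s\ge w$, then $s$ real polynomials of degree at most $D$ in $w$ variables take at most $(8eDs/w)^w$ sign vectors in $\{-1,0,1\}^s$. Padding the list shows that $(8eDs)^w$ is an upper bound for every $s\ge1$.

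**Lemma E.5** (Real parameters). *Suppose a class shatters a set of type $(P,K,p)$, and each of its members is $\epsilon$-approximated by an RSNN with at most $N$ neurons. Then*

$$P=O\big(p\,(N^2+KN)\log(2pNP)\big).$$

*Proof.* Comparing the first output coordinate with $3\epsilon/2$, these networks produce all $2^P$ labelings of the tests. We bound the number of labelings they can produce.

The tests of one group share the network state at that group's time $t_0$. Fix the architecture and the spikes in these $K$ states, which leaves at most $2^{N+KN}$ choices. Treat the potentials in these states, including the output potential, as extra free real variables. This can only increase the number of labelings. If $w_\ell$ is the number of variables belonging to layer $\ell$, then

$$\sum_{\ell\le L+1}w_\ell=O(N^2+KN).$$

Reveal the spikes on all tests during the next $p$ steps, ordered first by step and then by layer. Given the spikes already revealed, the entries of $v^\ell-\vartheta^\ell\mathbf 1$ at the current step are at most $NP$ polynomials. They have degree at most $p+1$ and involve only the $w_\ell$ variables of layer $\ell$. There are thus at most $(8e(p+1)NP)^{w_\ell}$ continuations. The same bound applies to the final comparison in the output layer. Multiplying these bounds and taking logarithms proves the lemma. ∎

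*Proof of Theorem 3.1(4).* Suppose $N$ neurons suffice for every member of $\mathcal F_{T,\tau}$. We may assume $N\le E$. We apply Lemma E.5 to the three sets from Lemma E.3.

If $T$ is fixed, or if $\lambda<1$ and $\tau=1$, set (a) has $P=\Theta(E)$. This gives $E=O(N^2\log E)$.

If $\lambda<1$ and $\tau=T$, set (b) gives $E=O((N^2+TN)\log E)$. Therefore

$$N=\Omega\Big(\min\Big\{\sqrt{\frac E{\log E}},\ \frac E{T\log E}\Big\}\Big).$$

When $T\le\epsilon^{-d}/\log(1/\epsilon)$, we have $\log E=\Theta(\log(1/\epsilon))$ and $T^2=O(E/\log E)$. The minimum is then $\Omega(\sqrt{E/\log E})$.

If $\lambda>1$, set (c) has $P=\Theta(E)$ and $p=T=O(\log E)$. This gives $N=\Omega(\sqrt E/\log E)$.

In each case Proposition E.1 supplies the term $\Gamma/\epsilon$. ∎
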